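# FINITE-SAMPLE TRANSFER FROM REGRESSION TO NONPARAMETRIC AUTOREGRESSION WITHOUT MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

We compare $n$ steps of a time-homogeneous Markov chain, with the time order discarded, to an i.i.d. sample of the same size. We assume only that all transition laws are bounded by $K$ times one probability measure. A permutation invariant event then has probability at most $\delta+e^{\kappa}p$ under the chain, where $p$ is its largest probability under i.i.d. sampling from a mixture of the transition laws and $\kappa=C\log n\,\{K\log n+\log(1/\delta)\}$. The constant $C$ is universal and no mixing time enters. For fixed $\delta$ and $2\le K\le\sqrt n$, the order of $\kappa$ is optimal up to a factor $\log n$.

We apply this to first order autoregressions with uniformly bounded log-concave transition densities and an arbitrary measurable mean function, using those of $T$ transitions that start in a bounded interval. The process need not be stationary or recurrent. If the responses are rounded to a grid, the probability bounds of every fixed-design regression method carry over without loss of sample size, with $\kappa$ proportional to the number of cells up to logarithms. If the conditional variance is bounded on the interval, the unrounded responses can be paired with those of a regression having the same design so that, with high probability, the Euclidean distance between the two entire vectors is $O((\log T)^4)$.

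*MSC 2020 subject classifications.* Primary 62G08, 62M05; secondary 60J05, 60E15.

*Key words and phrases.* Nonparametric autoregression, nonparametric regression, strong approximation, symmetric statistics, permanent, cross-validation.

## 1. Introduction

The nonparametric autoregressive model

$$X_{t+1}=m(X_t)+\varepsilon_{t+1}\tag{1.1}$$

is usually fitted by passing the pairs $(X_t,X_{t+1})$ to a method designed for regression with independent observations. Robinson (1983) justified this for the pointwise behavior of kernel estimators. Neumann and Kreiss (1998) asked more generally how close (1.1) is to a regression model. For stationary, geometrically $\beta$-mixing chains they paired a local polynomial estimator with its regression counterpart and deduced the validity of the wild bootstrap. Later results on particular estimators include Karlsen and Tjøstheim (2001) for null recurrent chains, Liu and Wu (2010), and Cattaneo, Masini and Underwood (2024). Grama and Neumann (2006) proved local asymptotic equivalence of the two experiments for smooth $m$.

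These results do not say whether a given regression method keeps its guarantees when it is run on a time series. The method might be a shape constrained estimator, a tree ensemble or a cross-validated choice among several fits. The standard general tool is blocking, as in Yu (1994), which divides the sample size by a mixing time. This loss has been avoided for least squares by arguments specific to that estimator; see Simchowitz et al. (2018) and Ziemann and Tu (2022).

In this paper we treat all methods that ignore the time order at once. Our basic result, Theorem 2.1, concerns a Markov chain whose transition laws are at most $K$ times a fixed probability measure. Any permutation invariant statement about $n$ i.i.d. observations, valid with probability $1-e^{-u}$ whichever mixture of the transition laws is sampled, holds with high probability for $n$ steps of the chain once $u$ exceeds a multiple of $K(\log n)^2$. Thus dependence is paid for in the confidence level and not in the sample size. The price does not depend on the method, on the smoothness of the model or on the mixing time.

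We draw two conclusions for (1.1), assuming bounded log-concave transition densities and restricting the design to a bounded interval. The function $m$ is arbitrary, so that unit root, explosive and metastable processes are included. First, after the responses are rounded, every regression procedure inherits its fixed-design guarantees (Theorem 3.1). Second, if the conditional variance is bounded, the unrounded responses lie within polylogarithmic Euclidean distance of regression responses with the same design (Theorem 3.2). This is one strong approximation for all estimators that are Lipschitz in the responses.

The closest earlier comparison known to us is that of de Bernardini, Gallesco and Popov (2018). They bound the total variation distance between the unordered chain and an i.i.d. sample when the transition density is regular and uniformly close to the invariant density. Related bounds concern independent pairs with a lost matching [Bai and Hsing (2005), Jiao, Wu and Xu (2025)] and permuted independent observations [Han and Niles-Weed (2024)]. On a finite state space, inequalities of our form follow by counting types [Csiszár (1998)], with the number of states in place of $K$. Under the same density bound as ours, and without a Markov property, Haghtalab, Roughgarden and Shetty (2021) embed the observations in an i.i.d. sample that is larger by a factor of order $K\log n$.

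Our proof bounds the density of the permuted trajectory by a squared permanent and expands this permanent in the singular functions of the transition kernel. The formula for its $L_2$-norm is due to Bai and Hsing (2005). Truncating to terms that are products in all but a few coordinates, and integrating over product states, are ideas from the quantum de Finetti theorems of Renner (2007) and Christandl, König and Renner (2009).

Section 2 contains the comparison for general Markov chains and two results on its sharpness. Section 3 treats autoregression. The proofs are collected in Section 4.

## 2. Comparison of a Markov chain with independent sampling

Let $Z_0,Z_1,\ldots$ be a time-homogeneous Markov chain on a standard Borel space $S$, with transition kernel $Q$ and arbitrary initial law. We write $\mathbf Z=(Z_1,\ldots,Z_n)$ and assume the following.

**(A1)** There are a probability measure $\nu$ and a number $K<\infty$ such that $Q(z,A)\le K\nu(A)$ for all $z\in S$ and all measurable $A$.

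REMARK 1. Necessarily $K\ge1$. If $|m|\le m_0$ in (1.1) and the innovations are i.i.d. with unimodal density $p_\varepsilon$, then (A1) holds with

$$K=\int\sup_{|c|\le m_0}p_\varepsilon(u-c)\,du\le 1+2m_0\|p_\varepsilon\|_\infty.\tag{2.1}$$

Condition (A1) is of Doeblin type, but it allows reducible and periodic chains and gives no bound on the mixing time. For $m(x)=m_0\operatorname{sign}(x)$ and standard normal innovations we have $K\le1+m_0$, while the expected time to a change of sign exceeds $\exp(m_0^2/2)$.

Let $\mathcal M$ be the closure, in total variation, of the set of mixtures $\int Q(z,\cdot)\,\gamma(dz)$, where $\gamma$ ranges over all probability measures. We identify its elements with their $\nu$-densities. The symbols $P_g$ and $E_g$ refer to i.i.d. observations $Z_1,\ldots,Z_n$ with law $g$. A measurable function on $S^n$ is *symmetric* if it is invariant under permutations of its arguments. Throughout, $C$ denotes universal constants.

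### 2.1. *The transfer inequality*

**THEOREM 2.1.** *Suppose that* (A1) *holds. Let $n\ge2$, $0<\delta<1$ and*

$$\kappa=C_0\log n\,\{K\log n+\log(1/\delta)\},$$

*where $C_0$ is a sufficiently large universal constant.*

(i) *For every symmetric $\varphi:S^n\to[0,1]$,*

$$E\varphi(\mathbf Z)\le\delta+e^{\kappa}\sup_{g\in\mathcal M}E_g\varphi(\mathbf Z).\tag{2.2}$$

(ii) *There is a set $\mathcal G\subseteq\mathcal M$ with at most $e^\kappa$ elements and the following property. Let $\hat g$ maximize $\prod_{t=1}^n g(Z_t)$ over $\mathcal G$, with ties broken in a fixed order. Then, for all symmetric functions $\varphi_g:S^n\to[0,1]$, $g\in\mathcal G$,*

$$E\varphi_{\hat g}(\mathbf Z)\le\delta+e^{\kappa}\max_{g\in\mathcal G}E_g\varphi_g(\mathbf Z).$$

One should think of $\varphi$ as the conditional failure probability of a possibly randomized procedure. Suppose, for example, that the loss of a symmetric estimator is at most $r_n^2+cu/n$ with $P_g$-probability $1-e^{-u}$, for all $u>0$ and $g\in\mathcal M$. Under the chain it is then at most

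$$r_n^2+c\{\kappa+\log(1/\delta)\}/n$$

with probability $1-2\delta$. Whenever $nr_n^2$ is of larger order than $\kappa$, the leading term is retained together with its constant.

Part (ii) covers guarantees that refer to the sampling law, such as bounds on a prediction risk. The next result identifies this law with the average transition law $\bar Q=n^{-1}\sum_{t=1}^nQ(Z_t,\cdot)$, up to a nearly parametric error.

**COROLLARY 2.1.** *Under the assumptions of Theorem* 2.1,

$$P\Big(\sup_A|\hat g(A)-\bar Q(A)|>7\sqrt{\kappa/n}\Big)\le3\delta.$$

### 2.2. *Sharpness*

**PROPOSITION 2.1.** (i) *Let $K\ge2$ be an integer dividing $n$. There is a stationary, one-dependent chain satisfying* (A1) *for which* (2.2) *can hold for all symmetric $\varphi$ only if*

$$\kappa\ge\frac K2\log\frac{2\pi n}{K}-\log\frac{eK^2\sqrt n}{1-\delta}.$$

(ii) *For each $n\ge2$ there are a sequence $Z_1,\ldots,Z_n$ whose conditional laws given the past are all bounded by $2\nu$, and a symmetric event of probability one, such that this event has $P_g$-probability at most $2n(3/4)^{n-1}$ for every law $g\le2\nu$.*

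For fixed $\delta$, large $n$ and $2\le K\le\sqrt n$, the lower bound in (i) is of order $K\log n$. We do not know whether the remaining factor $\log n$ in Theorem 2.1 is needed. Part (ii) shows that the theorem depends on the Markov property. It cannot follow from a martingale argument that uses only the bound on the conditional densities.

## 3. Regression-type inference in autoregression

Let $X_0,X_1,\ldots$ be a real-valued time-homogeneous Markov chain with arbitrary initial law and transition densities $p(\cdot\mid x)$. Fix an interval $I=[a,b]$ of length $|I|>0$. We use the following conditions.

**(A2)** For every $x\in\mathbb R$, the density $p(\cdot\mid x)$ is log-concave and bounded by $B$. We choose $B$ so large that $\beta=B|I|\ge1$.

**(A3)** For every $x\in I$, the variance of $p(\cdot\mid x)$ is at most $s^2$.

Let $m(x)$ be the mean of $p(\cdot\mid x)$. Condition (A2) holds for $X_{t+1}=m(X_t)+\sigma(X_t)e_{t+1}$ with i.i.d. normal, double exponential, logistic or uniform $e_t$, provided that $\sigma$ is bounded away from zero. Nothing beyond measurability is required of $m$.

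We observe $X_1,\ldots,X_{T+1}$, where $T\ge2$. Among the pairs $(X_t,X_{t+1})$, $1\le t\le T$, we keep the $N$ pairs with $X_t\in I$ and sort them by their first component. Ties have probability zero. This gives the *design* $\mathbf X=(X_{(1)},\ldots,X_{(N)})$ and the corresponding *responses* $\mathbf X^+=(X_1^+,\ldots,X_N^+)$.

For a nonrandom design $x=(x_1,\ldots,x_n)$, with $x_1<\cdots<x_n$ in $I$ and $1\le n\le T$, the regression counterpart is

$$Y_1,\ldots,Y_n\ \text{independent},\qquad Y_i\sim p(\cdot\mid x_i).\tag{3.1}$$

We write $P_x$ and $E_x$ for probabilities and expectations in this model.

### 3.1. *Arbitrary procedures*

A comparison for all procedures is impossible with exact responses. In the autoregression a response may reappear as a design point, and this has probability zero under (3.1). Rounding the responses removes this obstacle. The design is left unchanged.

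Let $M\ge1$ be an integer and $\eta=|I|/M$. Each response $y$ is replaced by

$$\tilde y=a+\eta\lfloor (y-a)/\eta+U\rfloor .$$

In *plain rounding* $U=0$. In *random rounding* $U$ is uniform on $[0,1]$ and drawn independently for each response. Random rounding preserves the regression function and increases the error variance by at most $\eta^2/4$. For $0<\delta<1$ put

$$L=\log(2\beta T/\delta),\qquad \kappa_M=C_1(\beta+ML)(\log T)^2,$$

where $C_1$ is a sufficiently large universal constant.

**THEOREM 3.1.** *Suppose that* (A2) *holds. For either kind of rounding and every measurable function $\varphi$ with values in $[0,1]$,*

$$E\big[\varphi(\mathbf X,\tilde{\mathbf X}^+);\,N\ge1\big]\le\delta+e^{\kappa_M}\sup_xE_x\varphi(x,\tilde{\mathbf Y}).$$

In particular, a confidence set that has level $1-\delta e^{-\kappa_M}$ for every fixed design has level at least $1-2\delta$ in the autoregression. The same applies to tests and to oracle inequalities. For fixed $B$, $I$ and $\lambda>0$, the choices $M=\lceil\log T\rceil$ and $\delta=T^{-\lambda}$ make the rounding variance tend to zero and give $\kappa_M=O((\log T)^4)$.

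As an illustration we consider ordinary hold-out validation. Its use for autoregressions has been studied for particular estimators; see Burman and Nolan (1992) and Bergmeir, Hyndman and Koo (2018). The difficulty is that the training set contains the future of the validation points.

We round randomly and split the sorted sample into a training set and a validation set $V$. The split may depend on the design and on independent randomization. Let $\hat m_1,\ldots,\hat m_H$ be arbitrary estimators computed from the training set, and let $\hat l$ minimize $\sum_{i\in V}\{\tilde X_i^+-\hat m_l(X_{(i)})\}^2$. Write $\|f\|_V^2=|V|^{-1}\sum_{i\in V}f(X_{(i)})^2$.

**COROLLARY 3.1.** *Suppose that* (A2) *and* (A3) *hold. With probability at least $1-2\delta$, either $V$ is empty or*

$$\|\hat m_{\hat l}-m\|_V\le\min_{l\le H}\|\hat m_l-m\|_V+\frac{2(4s+\eta)\{\kappa_M+\log(8H/\delta)\}}{\sqrt{|V|}}.$$

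The estimators need not be stable or belong to a class of bounded complexity, and no gap is left between training and validation points.

### 3.2. *Strong approximation of the unrounded responses*

Applying Theorem 3.1 on all dyadic grids gives a result in which rounding no longer appears.

**THEOREM 3.2.** *Suppose that* (A2) *and* (A3) *hold, and let $0<\delta<1$. On an extension of the probability space there is a vector $\mathbf Y=(Y_1,\ldots,Y_N)$ whose conditional law given $\mathbf X=x$ is* (3.1) *and which satisfies*

$$P\Big(\sum_{i=1}^N(X_i^+-Y_i)^2>\Delta^2\Big)\le\delta,$$

*where*

$$\Delta=C(s+|I|)(\beta+L\log T)(\log T)^2.$$

Note that the sum is not divided by $N$. For $\delta=T^{-\lambda}$ we have $\Delta=O((\log T)^4)$, uniformly in $m$ and in the initial law. The following consequence is immediate. Here $|\cdot|$ is the Euclidean norm.

**COROLLARY 3.2.** *Under the assumptions and pairing of Theorem*  3.2, *the following holds with probability at least $1-\delta$. If $N\ge1$, then*

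$$N^{-1/2}\,|\hat m(\mathbf X,\mathbf X^+)-\hat m(\mathbf X,\mathbf Y)|\le\Lambda(\mathbf X)\,\Delta\,N^{-1/2}$$

*simultaneously for all estimators whose vector of fitted values $\hat m(x,y)$ is Lipschitz in $y$ with a constant $\Lambda(x)$.*

Proximal maps are nonexpansive. We may therefore take $\Lambda=1$ for least squares with any closed convex constraint or penalty, which may depend on the whole design. Examples are series estimators, smoothing splines, kernel ridge regression, the lasso, trend filtering, and isotonic and convex regression. For each of them, the root mean squared error in the autoregression is within $O((\log T)^4N^{-1/2})$ of that in the regression. Lower bounds transfer as well as upper bounds.

REMARK 2. The distance in Theorem 3.2 cannot in general tend to zero. If the $X_t$ are i.i.d. uniform on $I$, then $T^{-1/2}\sum_i(X_i^+-X_{(i)})\to0$. On the other hand, $T^{-1/2}\sum_i(Y_i-X_{(i)})$ has a nondegenerate normal limit. The difference of these two quantities is at most $|\mathbf X^+-\mathbf Y|$.

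### 3.3. *Further remarks*

*Several lags.* Consider $X_{t+1}=m(X_t,\ldots,X_{t-d+1})+\varepsilon_{t+1}$, with $m$ bounded and innovations as in Remark 1. Nonoverlapping blocks of length $d+1$ form a Markov chain, and each block consists of a vector of lags and a response. Bounding the first $d$ conditional densities shows that (A1) holds with the $d$th power of the constant in (2.1). Every law in $\mathcal M$ is a random design regression with the true $m$ and the true error law. Thus Theorem 2.1 applies to each of the $d+1$ subsamples of this kind, without rounding or log-concavity. The sample size is divided by $d+1$, but not by a mixing time.

*Scope.* The confidence statements obtained here are conservative. They do not give the asymptotically exact coverage, or the supremum norm approximation, that Neumann and Kreiss (1998) prove for local polynomial estimators under mixing. Procedures that use the time labels are not covered.

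## 4. Proofs

**PROOF OF THEOREM 2.1.**

(i) *Plan.* Let $\operatorname{Sym}$ denote averaging over all permutations of $n$ arguments, and let $f$ be $\operatorname{Sym}$ applied to the density of $\mathbf Z$. Expectations of symmetric functions may be computed from $f$. In steps (ii) to (iv) we find a finite family $\mathcal R$ of positive probability densities, a number $\Gamma\ge1$ and a function $f_0\ge0$ such that

$$f\le f_0+\Gamma\sum_{\rho\in\mathcal R}\rho^{\otimes n},\qquad\int f_0\le\delta/4,\tag{4.1}$$

$$\log(\Gamma|\mathcal R|)\le C\log n\,\{K\log n+\log(1/\delta)\}.\tag{4.2}$$

Since (4.1) is an inequality between measures, the dominating measure may be chosen freely. In step (v) we replace the densities $\rho$ by elements of $\mathcal M$.

If $K>n$, we use $f\le K^n$ with respect to $\nu^{\otimes n}$, together with $n\log K\le K\log n+K$. This gives (4.1) and (4.2) with $\mathcal R=\{1\}$. In steps (ii) to (iv) we may therefore assume that $K\le n$.

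(ii) *Reduction to a permanent.* Let $q(z,z')\le K$ be a jointly measurable $\nu$-density of $Q$. The transition density $q'=(1-1/n)q+1/n$ takes values in $[1/n,K]$. By Doeblin's theorem it has an invariant law $\mu$. The $\nu$-density $\pi(z')=\int q'(z,z')\,\mu(dz)$ of this law also takes values in $[1/n,K]$.

Put $k(z,z')=q'(z,z')/\pi(z')$. This kernel has $\mu$-integral one in each argument, and

$$n^{-2}\le k\le n^2,\qquad \iint k^2\,d\mu\,d\mu=\int\frac{\int q'(z,z')^2\mu(dz)}{\pi(z')}\,\nu(dz')\le K.\tag{4.3}$$

Until step (v), all densities are taken with respect to $\mu$. The density of $Z_1$ is at most $n^2$, and $(1-1/n)^{-(n-1)}\le e$. Hence the density of $\mathbf Z$ is at most $en^2\prod_{t<n}k(z_t,z_{t+1})$.

Let $\ell=\lfloor n/2\rfloor$. Write $x_i=z_{2i-1}$ and $y_i=z_{2i}$ for $i\le\ell$, and set $x_{\ell+1}=x_1$. We insert the factor $n^2k(y_\ell,x_1)\ge1$. If $n$ is odd, we also bound the factor containing $z_n$ by $n^2$. The density of $\mathbf Z$ is then at most

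$$en^6\prod_{i=1}^\ell k(x_i,y_i)\,k(y_i,x_{i+1}).\tag{4.4}$$

Define the normalized permanent

$$A(x,y)=\frac1{\ell!}\operatorname{per}\big(k(x_i,y_j)\big)_{i,j\le\ell}=\frac1{\ell!}\sum_{\sigma}\prod_{i=1}^\ell k(x_i,y_{\sigma(i)}).$$

We average the product in (4.4) over the $(\ell!)^2$ separate reorderings of the $x$'s and the $y$'s. Each reordering gives a matching from the $x$'s to the $y$'s and a matching back. These two matchings and the index of the first $x$ determine the reordering. Each pair of matchings therefore arises at most $\ell$ times, and the average is at most $\ell A(x,y)A(y,x)$.

Now $2A(x,y)A(y,x)\le A(x,y)^2+A(y,x)^2$, and the two squares have the same symmetrization. Hence

$$f\le en^7\operatorname{Sym}(A^2).\tag{4.5}$$

(iii) *Truncation.* By (4.3), $k$ has a singular value expansion $\sum_i\lambda_i\phi_i\otimes\psi_i$ in $L_2(\mu\otimes\mu)$, with real orthonormal systems $(\phi_i)$ and $(\psi_i)$ and with $\sum\lambda_i^2\le K$. Jensen's inequality gives $1=\lambda_1\ge\lambda_2\ge\cdots$. Let $r$ be the number of singular values exceeding $1/2$, so that $1\le r\le4K$. Put

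$$k_0=\sum_{i\le r}\lambda_i\phi_i\otimes\psi_i,\qquad k_1=k-k_0.$$

The integral of $k^2$ in either argument is at most $n^2$. By Bessel's inequality we may thus choose versions such that, everywhere,

$$\sum_{i\le r}\lambda_i^2\phi_i^2\le n^2,\qquad\sum_{i\le r}\lambda_i^2\psi_i^2\le n^2.\tag{4.6}$$

In particular, $|k_0|\le2n^2$ and $|k_1|\le3n^2$. Expanding the permanent gives $A=\sum_{j=0}^\ell A_j$, where

$$A_j=\frac1{\ell!}\sum_{|U|=|V|=j}\operatorname{per}(k_1)_{U,V}\ \operatorname{per}(k_0)_{U^c,V^c}\tag{4.7}$$

and the subscripts indicate the rows and columns that are used.

For a multiset $\alpha$ of $\ell$ indices, let $\lambda_\alpha=\prod_{i\in\alpha}\lambda_i$. Let $\Phi_\alpha$ be the sum of $\phi_{i_1}\otimes\cdots\otimes\phi_{i_\ell}$ over the distinct orderings of $\alpha$, divided by the square root of their number. Define $\Psi_\alpha$ in the same way from the $\psi_i$. Both systems are orthonormal. Averaging the expansion of $\prod_i k(x_i,y_i)$ over the orderings of $y$ shows that

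$$A(x,y)=\sum_\alpha\lambda_\alpha\Phi_\alpha(x)\Psi_\alpha(y).$$

Here $A_j$ consists of the terms in which exactly $j$ elements of $\alpha$ exceed $r$.

There are at most $(\ell+1)^r\le n^r$ multisets of a given size at most $\ell$ from $\{1,\ldots,r\}$, and each has $\lambda_\alpha\le1$. Summing over all finite multisets of indices exceeding $r$, we obtain

$$\sum_\alpha2^{|\alpha|}\lambda_\alpha^2=\prod_{i>r}(1-2\lambda_i^2)^{-1}\le e^{4K},$$

because $2\lambda_i^2\le1/2$ for $i>r$. Consequently,

$$\Big\|\sum_{j>j_0}A_j\Big\|_2^2\le n^re^{4K}2^{-j_0}.$$

Let $j_0$ be the smallest integer with $2en^{7+r}e^{4K}2^{-j_0}\le\delta/4$. Then

$$j_0\le C\{K\log n+\log(1/\delta)\},\tag{4.8}$$

and the function $f_0=2en^7\operatorname{Sym}\{(\sum_{j>j_0}A_j)^2\}$ has integral at most $\delta/4$.

(iv) *Domination of the remaining terms by products.* For $\zeta\in\mathbb C^r$ define

$$u_\zeta=\sum_{i\le r}\zeta_i\phi_i,\qquad v_\zeta=\sum_{i\le r}\bar\zeta_i\lambda_i\psi_i.$$

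If $\zeta$ is standard complex Gaussian, then $Eu_\zeta(z)v_\zeta(z')=k_0(z,z')$, whereas $Eu_\zeta(z)u_\zeta(z')=Ev_\zeta(z)v_\zeta(z')=0$. Wick's formula for Gaussian moments gives

$$\operatorname{per}(k_0)_{U^c,V^c}=E\prod_{i\notin U}u_\zeta(x_i)\prod_{i\notin V}v_\zeta(y_i).$$

The direction $\omega=\zeta/|\zeta|$ is independent of $|\zeta|$, and

$$E|\zeta|^{2(\ell-j)}=(\ell-j)!\binom{\ell-j+r-1}{\ell-j}\le(\ell-j)!\,n^r.$$

Further, $|\operatorname{per}(k_1)_{U,V}|\le j!\,(3n^2)^j$. For nonnegative numbers $c_i$ we have $\sum_{|U|=j}\prod_{i\notin U}c_i\le n^j\prod_i(c_i+1/n)$. Inserting these bounds in (4.7) and using $j!(\ell-j)!\le\ell!$, we get

$$|A_j|\le n^r(3n^4)^j\,E\prod_{i=1}^\ell\big(|u_\omega(x_i)|+1/n\big)\big(|v_\omega(y_i)|+1/n\big).$$

Choose a $(2n^2)^{-1}$-net $\Omega$ in the unit sphere of $\mathbb C^r$ with $|\Omega|\le(1+4n^2)^{2r}$. By (4.6), moving $\omega$ to a nearest point of $\Omega$ changes $u_\omega$ and $v_\omega$ by at most $1/n$, uniformly on $S$. With

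$$F_\omega=(|u_\omega|+2/n)^2,\qquad G_\omega=(|v_\omega|+2/n)^2,$$

it follows that

$$\Big(\sum_{j\le j_0}A_j\Big)^2\le4n^{2r}(3n^4)^{2j_0}\sum_{\omega\in\Omega}\prod_{i=1}^\ell F_\omega(x_i)G_\omega(y_i).\tag{4.9}$$

Let $H_\omega=\{\ell F_\omega+\ell G_\omega+(n-2\ell)\}/n$ and $\rho_\omega=H_\omega/\int H_\omega\,d\mu$. Since $\|u_\omega\|_2=1$ and $\|v_\omega\|_2\le1$, we have $\int H_\omega\,d\mu\le(1+2/n)^2$.

The function $H_\omega^{\otimes n}$ is a multinomial average of symmetrized products of the factors $F_\omega$, $G_\omega$ and $1$. There are at most $(n+1)^2$ possible vectors of multiplicities. The mean vector $(\ell,\ell,n-2\ell)$ is integral and is therefore a most probable one. Hence

$$\operatorname{Sym}\prod_{i=1}^\ell F_\omega(x_i)G_\omega(y_i)\le(n+1)^2H_\omega^{\otimes n}\le e^4(n+1)^2\rho_\omega^{\otimes n}.$$

Together with (4.5) and (4.9), this proves (4.1) with $\mathcal R=(\rho_\omega)_{\omega\in\Omega}$ and

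$$\Gamma=8e^5(n+1)^2n^{7+2r}(3n^4)^{2j_0}.$$

Relation (4.2) follows from (4.8) and $r\le4K$.

(v) *Projection on $\mathcal M$.* We return to $\nu$-densities and use the Hellinger projection familiar from robust testing; see Le Cam (1986), Chapter 16. The set $\mathcal M$ is convex, closed and bounded in $L_2(\nu)$, and hence weakly compact. For $\rho\in\mathcal R$, the functional $g\mapsto\int\sqrt{\rho g}\,d\nu$ is concave and continuous. It therefore attains its maximum at some $g_\rho\in\mathcal M$.

We differentiate this functional at $t=0$ along $(1-t)g_\rho+tg$, where $g\in\mathcal M$. By concavity, the difference quotients of the integrand increase as $t\downarrow0$. Monotone convergence gives

$$\int\sqrt{\rho/g_\rho}\;g\,d\nu\le\int\sqrt{\rho g_\rho}\,d\nu\le1,$$

with the conventions $\rho/0=\infty$ and $\infty\cdot0=0$. This applies to every transition law. Successive conditioning under the original chain therefore yields

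$$E\prod_{t=1}^n\sqrt{\rho(Z_t)/g_\rho(Z_t)}\le1.$$

Put $c=2|\mathcal R|/\delta$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\rho^{\otimes n}(\mathbf Z)\le c^2g_\rho^{\otimes n}(\mathbf Z)$ for all $\rho\in\mathcal R$.

On the symmetric set where $f>2\Gamma\sum_\rho\rho^{\otimes n}$, inequality (4.1) implies $f\le2f_0$. This set thus has probability at most $\delta/2$. With $\mathcal G=\{g_\rho:\rho\in\mathcal R\}$, we conclude that

$$f(\mathbf Z)\le2\Gamma c^2|\mathcal R|\,\hat g^{\otimes n}(\mathbf Z)$$

outside a symmetric set of probability at most $\delta$. Since $\hat g$ is a symmetric function of the sample,

$$E\varphi_{\hat g}(\mathbf Z)\le\delta+2\Gamma c^2|\mathcal R|\sum_{g\in\mathcal G}E_g\varphi_g(\mathbf Z).$$

By (4.2), $2\Gamma c^2|\mathcal R|^2\le e^\kappa$ if $C_0$ is large enough. This proves part (ii) of the theorem, of which part (i) is a special case. □

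**PROOF OF COROLLARY 2.1.** We may assume that $\kappa\ge K+\log(2/\delta)$. Put $\epsilon=\sqrt{\kappa/n}$. Let $\|\cdot\|$ denote the supremum over measurable sets, let $P_n$ be the empirical measure, and write $gQ=\int Q(z,\cdot)\,g(dz)$. For $g\in\mathcal G$ choose a set $D_g$ with $g(D_g)-gQ(D_g)=\|g-gQ\|$.

Since $\int q(z,\cdot)^2d\nu\le K$, the Cauchy–Schwarz inequality gives $E_g\|\bar Q-gQ\|\le\sqrt{K/n}\le\epsilon$. By the bounded differences inequality, the symmetric relations

$$\|\bar Q-gQ\|\le2\epsilon,\qquad g(D_g)-P_n(D_g)\le\epsilon$$

both hold with $P_g$-probability at least $1-2e^{-2\kappa}\ge1-\delta e^{-\kappa}$. By Theorem 2.1(ii), they hold under the chain for $g=\hat g$ with probability at least $1-2\delta$.

The Azuma–Hoeffding inequality and $|\mathcal G|\le e^\kappa$ show that, with probability at least $1-\delta$,

$$P_n(D_g)-\bar Q(D_g)\le\epsilon+1/n\le2\epsilon\quad\text{for all }g\in\mathcal G.$$

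On both events we have $\|\hat g-\hat gQ\|\le5\epsilon$, and hence $\|\hat g-\bar Q\|\le7\epsilon$. □

**PROOF OF PROPOSITION 2.1.** (i) Let $\xi_t$ be i.i.d. uniform on $\{1,\ldots,K\}$ and $Z_t=(\xi_t,\xi_{t+1})$. Then (A1) holds with $\nu$ uniform. Consider the event that the count vector of the second coordinates arises from that of the first coordinates by moving at most one unit. Under the chain this event is certain.

Under any $g\in\mathcal M$, the second coordinates are i.i.d. uniform and independent of the first coordinates. Given the latter, at most $K^2$ count vectors are admissible. By Stirling's bounds, the event has $P_g$-probability at most

$$K^2\frac{n!\,K^{-n}}{\{(n/K)!\}^K}\le eK^2\sqrt n\,(2\pi n/K)^{-K/2}.$$

Inserting this in (2.2) gives the assertion.

(ii) Let $\nu$ be uniform on $\{1,\ldots,d\}\times\{-1,1\}^d$. We write its points as $(j,w)$ and call $j$ the label. Draw $Z_1$ from $\nu$. Given its label $j$, draw the other observations independently and uniformly from $\{w_j=1\}$. Consider the event that some observation has a label $j$ such that all other observations satisfy $w_j=1$. This event is certain.

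If $g\le2\nu$, Bessel's inequality gives $\sum_j(E_gw_j)^2\le\int g^2d\nu-1\le1$. Thus at most three labels satisfy $g(w_j=1)>3/4$. The event therefore has $P_g$-probability at most $6n/d+n(3/4)^{n-1}$. It remains to take $d$ large. □

**PROOF OF THEOREM 3.1.**

(i) *The chain of pairs.* Let $w(u,y)$ be the probability that $u$ is rounded to the grid point $y$. For both kinds of rounding, $w(\cdot,y)$ is nonnegative and affine between consecutive grid points. Put

$$R(x,y)=\int p(u\mid x)\,w(u,y)\,du.$$

The variables $Z_t=(X_t,\tilde X_{t+1})$ form a time-homogeneous Markov chain on $\{(x,y):R(x,y)>0\}$, with kernel

$$Q\big((x,y),du\times\{y'\}\big)=\frac{p(u\mid x)\,w(u,y)}{R(x,y)}\,du\ R(u,y').\tag{4.10}$$

(ii) *An envelope for entrances into $I$.* Let $u\in I$ have distance $d=d(u)>0$ from the grid, and let $J=[u-d/2,u+d/2]\subseteq I$. For $p=p(\cdot\mid x)$ we claim that

$$p(u)\le\max(4/d,\,2B)\int_Jp.\tag{4.11}$$

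We may assume that $p(u)>0$. If $p\ge p(u)/2$ at one endpoint of $J$, the same is true between this endpoint and $u$. Then $\int_Jp\ge d\,p(u)/4$.

Otherwise log-concavity implies that $p(v+d/2)\le p(v)/2$ for $v\ge u$ and $p(v-d/2)\le p(v)/2$ for $v\le u$. Integration gives $\int_Jp\ge1/2$, and (4.11) follows from $p(u)\le B$.

Since $w(\cdot,y)\ge w(u,y)/2$ on $J$, we obtain

$$p(u\mid x)\,w(u,y)\le\{8/d(u)+4B\}\int_Ip(v\mid x)\,w(v,y)\,dv.\tag{4.12}$$

Let $D$ be the set of states $(u,y)$ with $u\in I$. Let $D_0\subseteq D$ consist of those with $d(u)\ge d_0=\delta/(4MBT)$. The probability that one of $Z_1,\ldots,Z_T$ lies in $D\setminus D_0$ is at most $2TBMd_0=\delta/2$.

Let $\nu_0$ be the measure $\{8/d(u)+4B\}\,du\,R(u,y)$ restricted to $D_0$. Its mass is at most

$$16M\log\{\eta/(2d_0)\}+4\beta=16ML+4\beta.$$

By (4.10) and (4.12),

$$Q(z,A)\le\nu_0(A)\,Q(z,D)\quad\text{for all }z\text{ and all measurable }A\subseteq D_0.\tag{4.13}$$

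(iii) *The chain of visits.* Put $W_0=Z_0$, and let $W_1,W_2,\ldots$ be the successive states in $D$ of the infinite sequence $Z_1,Z_2,\ldots$. We send this process to an absorbing state $\partial$ as soon as a visit falls outside $D_0$ or there is no further visit. By the strong Markov property, $(W_i)$ is a time-homogeneous Markov chain. Let $Q^W$ be its kernel, and let $\tau=\inf\{t\ge1:Z_t\in D\}$. For $A\subseteq D_0$, inequality (4.13) gives

$$Q^W(z,A)=E\Big[\sum_{0\le t<\tau}Q(Z_t,A)\,\Big|\,Z_0=z\Big]\le\nu_0(A)\,P(\tau<\infty\mid Z_0=z)\le\nu_0(A).$$

Adding a unit mass at $\partial$, we see that $Q^W$ satisfies (A1) with $K=1+4\beta+16ML$.

On $D_0$, each measure $Q^W(z,\cdot)$ has the form $\gamma(du)R(u,y)$ for a subprobability measure $\gamma$. This form is preserved by mixtures and by limits in total variation.

For $n\le T$ define a symmetric function $\varphi_n$ by sorting its $n$ arguments by their first component and applying $\varphi$. Set $\varphi_n=0$ if two first components coincide or an argument lies outside $D_0$. Conditioning on the first components shows that

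$$E_g\varphi_n\le\sup_xE_x\varphi(x,\tilde{\mathbf Y})=:p^*$$

for every $g$ in the set $\mathcal M$ belonging to $Q^W$. Theorem 2.1, with $\delta/(2T)$ in place of $\delta$, now gives

$$E\varphi_n(W_1,\ldots,W_n)\le\delta/(2T)+\exp\{C(\beta+ML)(\log T)^2\}\,p^*$$

for $2\le n\le T$. The bound also holds for $n=1$, since the law of $W_1$ belongs to $\mathcal M$.

Outside an event of probability at most $\delta/2$, we have

$$\varphi(\mathbf X,\tilde{\mathbf X}^+)\,1\{N\ge1\}\le\sum_{n=1}^T\varphi_n(W_1,\ldots,W_n).$$

Taking expectations and absorbing the factor $T$ in $e^{\kappa_M}$ completes the proof. □

The remaining proofs use a known concentration inequality. A log-concave law on $\mathbb R$ satisfies a Poincaré inequality with constant at most 12 times its variance [Bobkov (1999)]. A product measure satisfies it with the largest of the constants of its factors. Under a Poincaré inequality with constant $c^2$, every 1-Lipschitz function $\Psi$ obeys $E\exp\{(\Psi-E\Psi)/c\}\le3$ [Bobkov and Ledoux (1997)]. Thus, if $\mathbf Y$ has independent log-concave components with variances at most $v^2$, then

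$$E\exp\{|\Psi(\mathbf Y)-E\Psi(\mathbf Y)|/(4v)\}\le6\tag{4.14}$$

for every $\Psi$ that is 1-Lipschitz in the Euclidean norm.

**PROOF OF COROLLARY 3.1.** We first work under $P_x$ and condition on the split and on the fitted estimators. The errors $e_i=\tilde Y_i-m(x_i)$, $i\in V$, remain independent. For a unit vector $h$, apply (4.14) to $\sum h_i(Y_i-m(x_i))$ and Hoeffding's inequality to $\sum h_i(\tilde Y_i-Y_i)$. For $u\ge1$ this gives

$$P_x\big(|\langle h,e\rangle|>(4s+\eta)u\big)\le8e^{-u}.$$

Let $f_l=(\hat m_l(x_i)-m(x_i))_{i\in V}$ and $u=\kappa_M+\log(8H/\delta)$. With probability at least $1-\delta e^{-\kappa_M}$, we have $|\langle f_l,e\rangle|\le(4s+\eta)u|f_l|$ for all $l$. On this event the definition of $\hat l$ implies

$$|f_{\hat l}|^2-|f_l|^2\le2\langle f_{\hat l}-f_l,e\rangle\le2(4s+\eta)u\,(|f_{\hat l}|+|f_l|).$$

Hence $|f_{\hat l}|\le|f_l|+2(4s+\eta)u$ for all $l$. The assertion follows from Theorem 3.1, applied to the conditional probability, given the sample, that this inequality fails. □

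**PROOF OF THEOREM 3.2.**

(i) *Lipschitz functions.* Let $\Psi(x,y)$ be measurable and 1-Lipschitz in $y$, and put $\bar\Psi(x)=E_x\Psi(x,\mathbf Y)$. We show that

$$P\big(N\ge1,\ |\Psi(\mathbf X,\mathbf X^+)-\bar\Psi(\mathbf X)|>\Delta_1\big)\le\delta/2,\tag{4.15}$$

where $\Delta_1=C(s+|I|)(\beta+L\log T)(\log T)^2$.

Let $j^*=\lceil\log_2T\rceil$ and $\eta_j=2^{-j}|I|$. For $0\le j\le j^*$, let $\Psi_j(x,y)$ be the $P_x$-expectation of $\Psi(x,\mathbf Y)$ given that $\mathbf Y$ and $y$ have the same plain rounding with mesh $\eta_j$. We set $\Psi_j=0$ if this condition has probability zero. Almost surely this does not happen at $(\mathbf X,\mathbf X^+)$, because each $X_{t+1}$ falls in a cell of positive conditional probability. Put $\Psi_{-1}=\bar\Psi$. At $(\mathbf X,\mathbf X^+)$ we then have

$$|\Psi-\Psi_{j^*}|\le\eta_{j^*}\sqrt T\le|I|.\tag{4.16}$$

Let $j\ge1$. Given the rounding with mesh $\eta_{j-1}$, the $Y_i$ are independent and log-concave, with variances at most $\eta_{j-1}^2/4=\eta_j^2$. Put $v_0=s$ and $v_j=\eta_j$ for $j\ge1$. The grids are nested, so $\Psi_j-\Psi_{j-1}$ is a conditional expectation of $\Psi-\Psi_{j-1}$. Jensen's inequality and (4.14) give

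$$E_x\exp\{|\Psi_j-\Psi_{j-1}|/(4v_j)\}\le6,\qquad0\le j\le j^*.$$

The difference $\Psi_j-\Psi_{j-1}$ depends on $y$ only through its rounding with mesh $\eta_j$. We may therefore apply Theorem 3.1 with $M=2^j$ and with $\delta'=\delta/\{4(j^*+1)\}$ in place of $\delta$. This replacement changes $L$ by at most a constant factor. We obtain that, with probability at least $1-2\delta'$,

$$|\Psi_j-\Psi_{j-1}|(\mathbf X,\mathbf X^+)\le Cv_j(\beta+2^jL)(\log T)^2.$$

Finally,

$$\sum_{j=0}^{j^*}v_j(\beta+2^jL)\le s(\beta+L)+|I|(\beta+j^*L).$$

Summing over $j$ and using (4.16) proves (4.15).

(ii) *The pairing.* Let $P_1$ be the law of $(\mathbf X,\mathbf X^+)$. Let $P_2$ be the law obtained by drawing the design from the same distribution and then the responses from (3.1). Both are laws on the Polish space formed by the disjoint union over the sample sizes $0,\ldots,T$. They give the same mass to the empty sample. Put $\Delta=\Delta_1+4s\log(12/\delta)$, which is of the asserted order.

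Let $A$ be a compact set of nonempty samples, with sections $A_x$. Define

$$A^\Delta=\{(x,y):A_x\ne\emptyset,\ \operatorname{dist}(y,A_x)\le\Delta\}.$$

Take $\Psi(x,y)=\operatorname{dist}(y,A_x)$ if $A_x\ne\emptyset$, and $\Psi(x,y)=0$ otherwise. This function is measurable, since it is lower semicontinuous on the closed set where $A_x\neq\emptyset$. Let

$$G=\{x:A_x\ne\emptyset,\ \bar\Psi(x)\le\Delta_1\}.$$

Since $\Psi$ vanishes on $A$, (4.15) gives $P_1(A)\le P(\mathbf X\in G)+\delta/2$. For $x\in G$, (4.14) gives $P_x(\Psi(x,\mathbf Y)>\Delta)\le\delta/2$. Therefore

$$P_1(A)\le P_2(A^\Delta)+\delta.\tag{4.17}$$

We now use Theorem 11 of Strassen (1965). For a closed relation $F$ on a Polish space, it provides a coupling of $P_1$ and $P_2$ that gives mass at least $1-\delta$ to $F$, provided that $P_1(A)\le P_2(F(A))+\delta$ for all open $A$. By inner regularity it is enough to check compact $A$. Inequality (4.17) is this condition for the relation "$x=x'$ and $|y-y'|\le\Delta$".

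The resulting coupling may have $x\ne x'$ off $F$. Remove its part on $F$ from $P_1$ and from $P_2$. The two remaining measures have the same design marginal, so we can couple them with a common design and conditionally independent responses. The designs then agree almost surely. Drawing $\mathbf Y$ from its conditional law given $(\mathbf X,\mathbf X^+)$ under this coupling completes the proof. □
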